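# THE COST OF AN UNKNOWN BOUNDARY IN BOUNDARY-DEPENDENT MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_t=g(x_t)+u_t$, $t\le T$, be i.i.d. observations. The design density on $[0,1]^d$ is bounded above and away from zero, and $g$ lies in a known Hölder ball of order $r>0$. The errors are positive, with a smooth, light-tailed parametric density $u^{\alpha(\phi)-1}s(u,x,\phi)$, where $0<\alpha<2$. Chernozhukov (1998) showed that a two-step estimator of $\phi$ is within $T^{-r(\alpha\wedge1)/(r\alpha+d)}$, up to logarithms, of the maximum likelihood estimator that knows $g$. We construct an estimator whose distance from that infeasible estimator is of order at most

$$\rho_T\asymp T^{-\frac{r(\alpha\wedge 1)+d/2}{r\alpha+d}}\,(\ln T)^{1(\alpha=1)} .$$

Under a nondegeneracy condition, which the two-parameter gamma and Weibull families satisfy, no estimator has a better rate. Under the same condition, the local minimax increase in mean squared error from not knowing $g$ is of exact order $\rho_T^2$. The bounds match, including the logarithm, for every $r$ and $d$. The construction corrects a local extreme regression quantile by a signed average of interpolating polynomials, which gives an exactly unbiased estimating equation.

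# 1 Introduction

*The boundary as a nuisance parameter*

In frontier and auction models, the law of the distance to the boundary is often the object of interest. Its tail index also governs inference about the boundary itself. The usual procedure is to estimate the boundary first and then maximize the likelihood of the residuals. Smith (1985, 1994) studied this procedure for parametric boundaries. Chernozhukov (1998, Theorem 11) extended it to nonparametric boundaries, using local extreme regression quantiles in the first step.

These results bound the distance between the two-step estimator and the estimator one would use if the boundary were known. We determine how small this distance can be made, and what the unknown boundary costs in risk.

*Formulation and the Main Results*

The model is

$$y_t=g(x_t)+u_t,\qquad f_\phi(u|x)=u^{\alpha(\phi)-1}s(u,x,\phi),\quad u>0, \tag{1.1}$$

where $f_\phi$ is the density of $u_t$ given $x_t=x\in\mathcal C=[0,1]^d$, and $\phi\in\Phi$. Write $r=k+\gamma$, with $k$ a nonnegative integer and $\gamma\in(0,1]$. The class $\mathcal G$ consists of the functions whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $\gamma$-Hölder with constant $L$. Both $r$ and $L$ are known. The infeasible estimator is

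$$\tilde\phi\in\operatorname*{argmax}_{\phi\in\Phi}L_T(\phi),\qquad L_T(\phi)=T^{-1}\sum_t\ln f_\phi(u_t|x_t).$$

With $\alpha=\alpha(\phi)$, define

$$h_T(\phi)=T^{-\frac1{r\alpha+d}},\qquad \mu_\alpha(\delta)=\delta\int_\delta^2v^{\alpha-2}dv,\qquad \rho_T(\phi)=h_T^{d/2}\,\mu_\alpha(h_T^r). \tag{1.2}$$

We prove three results for $0<\alpha<2$, under the regularity conditions of section 3.1. The lower bounds also need the nondegeneracy condition stated there.

1. No estimator approximates $\tilde\phi$ at a rate faster than $\rho_T$ uniformly over $\mathcal G$ (Theorem 1).
2. The estimator of section 2 attains this rate without knowing $\alpha$ (Theorem 2).
3. The local minimax excess of mean squared error over that of $\tilde\phi$ is of exact order $\rho_T^2$ (Theorem 3).

| Tail index | Chernozhukov's bound, without logarithms | Optimal rate $\rho_T$ |
|---|---|---|
| $0<\alpha<1$ | $T^{-r\alpha/(r\alpha+d)}$ | $T^{-(r\alpha+d/2)/(r\alpha+d)}$ |
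| $\alpha=1$ | $T^{-r/(r+d)}$ | $T^{-(r+d/2)/(r+d)}\ln T$ |
| $1<\alpha<2$ | $T^{-r/(r\alpha+d)}$ | $T^{-(r+d/2)/(r\alpha+d)}$ |

The gain has a simple source. The boundary can be located to within $h_T^r$ on each of $h_T^{-d}$ cells, and an error of that size moves the average score of a cell by $\mu_\alpha(h_T^r)$. The earlier bound adds these errors. If each has mean exactly zero, they average out, and the bound improves by the factor $h_T^{d/2}$. The main difficulty is to center them when $g$ is only approximately a polynomial on a cell.

Drees, Neumeyer and Selk (2019) prove, for $d=1$, that the residual empirical distribution is $\sqrt T$-equivalent to that of the errors when $1/r<\alpha<2-1/r$. This is also the range in which Chernozhukov obtains equivalence. A bias correction widens their range away from the endpoint, still with $r>1$. Optimal rates for $g$ itself are in Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014).

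The closest work in method is Reiß and Selk (2017). For $d=1$, $r\le1$ and exponential errors, they estimate linear functionals of $g$ without bias at the optimal rate $T^{-(r+1/2)/(r+1)}$. Averaging exactly centered block errors is their idea. Related rates for areas of sets go back to Korostelev and Tsybakov (1993) and to Gayraud (1997), who also splits the sample in three. Reiß and Wahl (2019) treat nonlinear functionals in the Poisson model. They note that their method needs a sure upper bound on $g$, which is why they assume $r\le1$. Our construction needs no such bound. It also allows an unknown tail index and a score that is unbounded at the boundary.

We borrow several other ideas. Independent Bernoulli bumps are the prior used in the lower bounds of this literature. Removing bias by inverting a convolution is the principle behind corrected scores (Stefanski 1989). Projected scores and higher-order orthogonality (Waterman and Lindsay 1996; Mackey, Syrgkanis and Zadik 2018; Bonhomme, Jochmans and Weidner 2024) remove nuisance bias to a fixed order in regular models, whereas we remove it exactly. Theorem 3 is in the spirit of deficiency (Hodges and Lehmann 1970) and of second-order semiparametric minimax theory (Golubev and Härdle 2000).

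Section 2 constructs the estimator, and section 3 studies its estimating function. Sections 4 and 5 state the theorems. All proofs are in the appendix.

# 2 Construction of the Estimator

Throughout, $\nabla$ denotes differentiation in $\phi$. Put $\ell_\phi=\nabla\ln f_\phi$ and $S_T=\nabla L_T$.

Fix a dyadic bandwidth $h$, put $\delta=h^r$, and divide $\mathcal C$ into cubic *cells* $A$ of side $h$. Let $\|\cdot\|_A$ be the supremum norm on $A$. Let $\mathcal P$ be the space of polynomials of degree at most $k$, and $p=\dim\mathcal P$. By Taylor's theorem there is a known $C_1$ such that, for each $g\in\mathcal G$ and each cell,

$$\|g-P_A\|_A\le C_1\delta\quad\text{for some }P_A\in\mathcal P.$$

Divide each cell into $J^d$ equal *subcells*, and single out $p$ distinct ones, $A_1,\dots,A_p$. These choices and a constant $\Lambda$, all depending only on $k$ and $d$, are made so that for every $Q\in\mathcal P$:

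- (G1) $\|Q\|_A\le\Lambda\max_j|Q(x_j)|$ whenever $x_j\in A_j$ for $j\le p$;
- (G2) $\|Q\|_A\le\Lambda\sup_AQ$ whenever $\int_AQ\ge0$;
- (G3) the oscillation of $Q$ on each subcell is at most $\|Q\|_A/(2\Lambda)$.

To see that this is possible, rescale $A$ to the unit cube. Property (G1) holds in small neighborhoods of any $p$ interior points at which interpolation is unique. Property (G2) holds by compactness of the unit sphere of $\mathcal P$. Having fixed $\Lambda$, take $J$ large.

Put $C_0=\Lambda(1+C_1)+C_1$ and $B=2L+2$. The estimator is built in six steps.

**1. Inversion.** Solve the Volterra equation

$$\int_0^vR_\phi(v-u,x)f_\phi(u|x)\,du=v,\qquad 0<v<B. \tag{2.1}$$

Lemma 1 provides the solution. For a compactly supported $G\in C^2(\mathbb R)$, put

$$(\mathcal R_\phi G)(z,x)=\int_0^BG''(z+v)R_\phi(v,x)\,dv .$$

**2. Corrected score.** Let $\zeta$ be smooth, equal to $1$ on $[-C_0,C_0]$, and supported in $[-2C_0,2C_0]$. Define

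$$\ell^\delta_\phi(z,x)=\ell_\phi\big(\sqrt{z^2+\delta^2},x\big),\qquad M_\phi(\xi,x)=E_\phi\big[\ell_\phi^\delta(u+\xi,x)\,\big|\,x\big],$$

$$\psi_\phi(\cdot,x)=\ell_\phi^\delta(\cdot,x)-\mathcal R_\phi\big[M_\phi(\cdot,x)\,\zeta(\cdot/\delta)\big](\cdot,x).$$

**3. Extreme regression quantile.** Split the sample into three folds of nearly equal size. In a cell $A$, maximize $\int_AQ$ over $Q\in\mathcal P$, subject to $Q(x_t)\le y_t$ for the first-fold observations in $A$. Let $\hat g_A$ be a solution, truncated to $[-L,L]$. Call $Q$ *admissible* if $Q(x_t)\le y_t+C_0\delta$ for the same observations.

**4. Signed average of exact fits.** Let $\chi$ be a smooth probability density supported in $[-1,1]$. Put $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$ and $W_\phi=\mathcal R_\phi\chi_\delta$.

Consider tuples $\mathbf t=(t_1,\dots,t_p)$ of second-fold indices with $x_{t_j}\in A_j$. Let $Q_{\mathbf t,z}\in\mathcal P$ take the value $z_j$ at $x_{t_j}$. Define a signed measure by

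$$\int F\,d\nu_{A,\phi}=\operatorname*{average}_{\mathbf t}\int_{[-L-1,L+1]^p}F(Q_{\mathbf t,z})\,1(Q_{\mathbf t,z}\text{ admissible})\prod_{j=1}^pW_\phi(y_{t_j}-z_j,x_{t_j})\,dz .$$

Add an atom of mass $1-\int d\nu_{A,\phi}$ at $\hat g_A$. The resulting signed measure $\nu^*_{A,\phi}$ has total mass one.

**5. Estimating function.** For a third-fold observation in $A$, put

$$\hat\ell_t(\phi)=\int\psi_\phi\big(y_t-Q(x_t),x_t\big)\,\nu^*_{A,\phi}(dQ).$$

Rotate the roles of the folds to define $\hat\ell_t$ for every $t$, and set $\Psi_{T,h}=T^{-1}\sum_t\hat\ell_t$.

To tie the bandwidth to $\phi$, take a smooth $\omega$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\omega(\cdot+i)=1$, and put

$$\Psi_T(\phi)=\sum_i\omega\big(i+\log_2h_T(\phi)\big)\,\Psi_{T,2^{-i}}(\phi).$$

**6. Choice of root.** Divide $\mathcal C$ into cubes of side $1/\lceil T^{1/(2d)}\rceil$, and let $\bar g(x)$ be the smallest response in the cube containing $x$. With $b_T=T^{-(r\wedge1)/(9d)}$, let the pilot $\bar\phi$ maximize $\sum_t\ln f_\phi(y_t-\bar g(x_t)+b_T\,|\,x_t)$ over $\Phi$. Finally,

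$$\hat\phi\in\operatorname{argmin}\big\{|\Psi_T(\phi)|:\ \phi\in\Phi,\ |\phi-\bar\phi|\le2/\ln T\big\}.$$

If some fold misses some subcell, put $\hat\phi=\bar\phi$. Ties are broken measurably.

# 3 Asymptotic Properties of the Estimating Function

## 3.1 Assumptions and Preliminaries

**Assumption 1** *The pairs $(x_t,u_t)$ are i.i.d., and (1.1) holds with $g\in\mathcal G$. The density of $x_t$ is fixed and lies between two positive constants on $\mathcal C$.*

**Assumption 2** *$\Phi$ is a compact convex subset of a Euclidean space, with nonempty interior, and $\alpha:\Phi\to(0,2)$ is $C^3$. The function $\lambda=\ln s$ has jointly continuous derivatives $\partial_u^j\nabla^i\lambda$ for $u>0$, $i\le3$, $j\le2$. For some $K>0$ and $\kappa\in(0,1]$, and all $0\le i\le3$,*

$$|\nabla^i\lambda|\le K(1+u)^K,\qquad|\partial_u^j\nabla^i\lambda|\le Ku^{\kappa-j}(1+u)^K\quad(j=1,2).$$

*Moreover, $\sup_{u,x,\phi}(1+u)^qs(u,x,\phi)<\infty$ for every $q$.*

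**Assumption 3** *Distinct values of $\phi$ give distinct laws of $(x_t,u_t)$, and $I(\phi)=E_\phi\ell_\phi\ell_\phi'$ is nonsingular on $\Phi$.*

The last assumption concerns an interior point $\phi_0$. It is used only for lower bounds.

**Assumption 4** *If $\alpha(\phi_0)\le1$, then $\nabla\alpha(\phi_0)\neq0$. If $\alpha(\phi_0)>1$, then $E_{\phi_0}[\partial_u\ell_{\phi_0}(u,x)|x]\ne0$ for some $x\in\mathcal C$.*

REMARKS:

(1) Consider the gamma densities, proportional to $u^{\alpha-1}e^{-\theta u}$, and the Weibull densities $\alpha\theta u^{\alpha-1}e^{-\theta u^\alpha}$. Both families satisfy Assumptions 2–4 when $\phi=(\alpha,\theta)$ ranges over a compact rectangle in $(0,2)\times(0,\infty)$. For the Weibull family, take $\kappa$ below the smallest $\alpha$. In both, the $\theta$-component of $\partial_u\ell_\phi$ is negative.

(2) These conditions are not nested with Chernozhukov's. We require more derivatives of $s$, all moments, and an i.i.d. design. We allow $\partial_us$ to be unbounded at zero.

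Fix a compact set $\Phi_0$ in the interior of $\Phi$, and let $\phi_0\in\Phi_0$. Positive constants $c,C,C_q$ may change from line to line. They do not depend on $T$, $x$, $g$, or $\phi_0\in\Phi_0$, except that constants in lower bounds may depend on $\phi_0$. We take $T$ large; in particular, $3C_0\delta\le1$ for every bandwidth in use.

Write $X=O_*(a)$ if $(E|X|^q)^{1/q}\le C_qa$ for every finite $q$. Put $\rho=\rho_T(\phi_0)$, $\mu=\mu_{\alpha(\phi_0)}(h_T(\phi_0)^r)$, and

$$\mathcal N_T=\{\phi:|\phi-\phi_0|\le3/\ln T\},\qquad |F|_*=\sup_{\phi\in\mathcal N_T}\sum_{i=0}^2(\ln T)^{-i}|\nabla^iF(\phi)| .$$

By Leibniz's rule, $|FG|_*\le C|F|_*|G|_*$.

Let $\mathcal D_T$ be the event that, for every bandwidth in use, each fold has between $cTh^d$ and $CTh^d$ points in each subcell. Since $Th^d\ge T^c$, Chernoff's inequality gives $P(\mathcal D_T^c)=O(T^{-q})$ for every $q$.

## 3.2 Relation to the Infeasible Score

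The following lemmas use Assumptions 1 and 2. Lemmas 2 and 3 are conditional on a design in $\mathcal D_T$.

**Lemma 1** INVERSION. *Equation (2.1) has a solution that is $C^2$ in $\phi$ as an element of $L_1(0,B)$ and satisfies*

$$\int_0^a|\nabla^iR_\phi(v,x)|\,dv\le Ca^{2-\alpha(\phi)}(1+|\ln a|)^i,\qquad 0<a\le B,\quad i\le2. \tag{3.1}$$

*If $G$ vanishes on $[b,\infty)$, so does $\mathcal R_\phi G$, and*

$$E_\phi\big[(\mathcal R_\phi G)(u+\xi,x)\,\big|\,x\big]=G(\xi)\qquad\text{for all }\xi\ge b-B. \tag{3.2}$$

**Lemma 2** SIGNED LOCALIZATION.

*(a) Under $(\phi,g)$, the mean of $\nu^*_{A,\phi}$ given the first fold is a nonrandom probability measure on $\{Q:\|Q-g\|_A\le C_0\delta\}$.*

*(b) Let $h\asymp h_T(\phi_0)$, and let $(\phi_0,g)$ be the truth. There are a function $a\in[\delta,C]$ of the first-fold data in $A$, and a function $V$ of the first two folds in $A$, with $a/\delta=O_*(1)$ and $V=O_*(1)$, such that*

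$$\Big|\int F_\phi\,d\nu^*_{A,\phi}\Big|_*\le V\sup_{\|Q-g\|_A\le a}|F_\phi(Q)|_*$$

*for every $F_\phi$ that is $C^2$ in $\phi$.*

**Lemma 3** EXACT CENTERING. *For all $\phi\in\Phi$ and $g\in\mathcal G$, $E_{\phi,g}\Psi_T(\phi)=0$. Under $(\phi_0,g)$, the difference $D_T=\Psi_T-S_T$ satisfies*

$$|D_T|_*=O_*(\mu),\qquad D_T(\phi_0)=O_*(\rho),\qquad\nabla D_T(\phi_0)-E\nabla D_T(\phi_0)=O_*(\rho\ln T).$$

REMARKS:

(1) The corrected score is centered when the boundary error is at most $C_0\delta$. An ordinary estimator may exceed this tolerance in a fixed fraction of the cells. Lemma 2(a) says that, after averaging over the second fold, the signed measure puts no mass on such errors.

(2) The admissibility constraint leaves this mean unchanged. Its role is to confine the signed measure to a distance from $g$ that is set by local extreme order statistics. This step adapts the argument of Chernozhukov's Theorem 1.

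# 4 The Optimal Rate of Approximation

**Theorem 1** LOWER BOUND. *Under Assumptions 1–4,*

$$\lim_{\eta\searrow0}\ \liminf_{T\to\infty}\ \inf_{\check\phi}\ \sup_{g\in\mathcal G}P_{\phi_0,g}\big(|\check\phi-\tilde\phi|>\eta\,\rho_T(\phi_0)\big)=1 .$$

*The infimum is over all functions of $(x_t,y_t)_{t\le T}$, including those that depend on $\phi_0$.*

**Theorem 2** ATTAINMENT. *Under Assumptions 1–3, for every $q\ge1$,*

$$\limsup_{T\to\infty}\ \sup_{\phi\in\Phi_0,\ g\in\mathcal G}\ \rho_T(\phi)^{-q}\,E_{\phi,g}|\hat\phi-\tilde\phi|^q<\infty .$$

REMARKS:

(1) The optimal exponent can be written as

$$\frac12+\frac{r\min(\alpha,2-\alpha)}{2(r\alpha+d)} .$$

This is the best possible version of the exponent plotted in Chernozhukov's Figure 2.

(2) The exponent always exceeds $1/2$. Hence $\sqrt T(\hat\phi-\phi_0)\Rightarrow N(0,I(\phi_0)^{-1})$ for every $r>0$. The earlier bound gives this conclusion for the two-step estimator when $r>d/\min(\alpha,2-\alpha)$.

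(3) For gamma errors with unknown shape, true shape one, and $r=d=1$, the earlier bound is $(\ln T/T)^{1/2}$. The optimal rate is $T^{-3/4}\ln T$, and the logarithm cannot be removed.

# 5 The Second-Order Risk

Theorem 1 leaves open whether an estimator could match the risk of $\tilde\phi$ without being close to it. Define the excess risk

$$\mathcal E_T(\check\phi;\phi,g)=E_{\phi,g}|\check\phi-\phi|^2-E_\phi|\tilde\phi-\phi|^2 .$$

**Theorem 3** COST OF THE UNKNOWN BOUNDARY. *For all large $T$:*

*(1) Under Assumptions 1–3, $\mathcal E_T(\hat\phi;\phi,g)\le C\rho_T(\phi)^2$ for all $\phi\in\Phi_0$ and $g\in\mathcal G$.*

*(2) Under Assumptions 1–4,*

$$c\,\rho_T(\phi_0)^2\ \le\ \inf_{\check\phi}\ \sup_{\phi\in\mathcal N_T,\ g\in\mathcal G}\mathcal E_T(\check\phi;\phi,g)\ \le\ C\rho_T(\phi_0)^2 .$$

REMARKS:

(1) One additional observation lowers the leading risk term $\operatorname{tr}I^{-1}/T$ by an amount of order $T^{-2}$. Measured in observations, the cost of the unknown boundary is therefore

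$$T^2\rho_T^2\asymp\begin{cases}T^{d/(r\alpha+d)},&\alpha<1,\\ T^{d/(r+d)}\ln^2T,&\alpha=1,\\ T^{(d+2r(\alpha-1))/(r\alpha+d)},&1<\alpha<2.\end{cases}$$

For $\alpha<1$ this is a bounded number of observations per cell.

(2) The radius of $\mathcal N_T$ is chosen so that $\rho_T(\phi)$ has the same order throughout the neighborhood.

# 6 Conclusion

Under Assumptions 1–4, Chernozhukov's approximation rate can be improved by the square root of the number of cells, apart from his logarithmic factors, and no further. The same rate determines the second-order minimax risk. We have not treated exact constants, adaptation to $r$, or tail indices $\alpha\ge2$. The estimator establishes attainability, and we make no claim about its small-sample performance.

# APPENDIX

# Proofs of Theorems and Lemmas

NOTATION. We often suppress $x$. For $h\asymp h_T(\phi_0)$, put $N=h^{-d}$, $n=Th^d$ and $\beta=n\mu$.

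If $\phi\in\mathcal N_T$ and $\delta\le a\le C$, then $a^{\alpha(\phi)}\asymp a^{\alpha(\phi_0)}$. Also $\mu_{\alpha(\phi)}(\delta)\asymp\mu$ and $h_T(\phi)\asymp h$. In such expressions we simply write $\alpha$.

We have $n\delta^\alpha\asymp1$ and $c\delta^\alpha\le\mu\le C\delta^{\alpha\wedge1}\ln T$. Since $\alpha(\Phi)$ is a compact subset of $(0,2)$, it follows that

$$\beta\ge c,\qquad\rho\asymp\beta\sqrt N/T,\qquad T^{-1+c}\le\rho\le T^{-1/2-c},\qquad\mu\le T^{1/2-c}\rho. \tag{A.1}$$

Put $e_b(u)=(1+u)^{K+1}\ln(1+b/u)$. For $0<b\le1$ and fixed $q\ge1$, $i,j\ge0$,

$$E_\phi\big[e_b(u)^q(1+u)^j(1+|\ln u|)^i\,\big|\,x\big]\le C\mu_{\alpha(\phi)}(b)\,(1+|\ln b|)^i. \tag{A.2}$$

To see this, substitute $u=bz$ on $u\le b$, and use $\ln^q(1+b/u)\le b/u$ on $u>b$. Then use $\mu_\alpha(b)\ge c\max(b^\alpha,b)$.

Expanding integer powers of a sum gives the following fact.

**(S)** If $X_t\ge0$ are independent, $m\ge c$, and $\sum_tEX_t^q\le C_qm$ for all integers $q\ge1$, then $\sum_tX_t=O_*(m)$.

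**PROOF OF LEMMA 1.** Here $\alpha=\alpha(\phi)$, and $*$ denotes convolution on $(0,B)$. Let $R_0(v)=v^{1-\alpha}$, which is integrable because $\alpha<2$. Then

$$(R_0*f_\phi)(v)=v\sigma(v),\qquad\sigma(v)=\int_0^1(1-w)^{1-\alpha}w^{\alpha-1}s(vw)\,dw .$$

By Assumption 2, the limit $\sigma(0)$ exists, is bounded away from zero, and is $C^2$ in $\phi$ with bounded derivatives. Also $|\partial_v^j\nabla^i\sigma|\le Cv^{\kappa-j}$ for $j=1,2$ and $i\le2$.

Put $\iota(v)=v$ and $\varpi=(2\sigma'+v\sigma'')/\sigma(0)$. Integrating twice gives

$$R_0*f_\phi=\sigma(0)(\iota+\iota*\varpi),\qquad|\nabla^i\varpi(v)|\le Cv^{\kappa-1}.$$

The norm $\int_0^Be^{-\theta v}|\cdot|\,dv$ is submultiplicative under convolution and equivalent to the $L_1$ norm. For a large fixed $\theta$, the norm of $\varpi$ is at most $1/2$. Hence $\Sigma=\sum_{j\ge1}(-\varpi)^{*j}$ and its first two termwise derivatives in $\phi$ converge in $L_1$, uniformly in $(\phi,x)$.

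Since $\varpi+\Sigma+\varpi*\Sigma=0$, the function

$$R_\phi=\sigma(0)^{-1}(R_0+R_0*\Sigma)$$

solves (2.1). The bound (3.1) holds for $R_0$, and hence for $R_\phi$ by Young's inequality on $(0,a)$.

The support statement is immediate. If $\xi\ge b-B$, Fubini's theorem and integration by parts give

$$E_\phi(\mathcal R_\phi G)(u+\xi)=\int_0^BG''(\xi+v)(R_\phi*f_\phi)(v)\,dv=\int_0^\infty vG''(\xi+v)\,dv=G(\xi).\qquad\blacksquare$$

**PROOF OF LEMMA 2.** (a) For $|z|\le L+1$ we have $g(x_t)-z\ge\delta-B$. So (3.2) gives

$$EW_\phi(y_t-z,x_t)=\chi_\delta(g(x_t)-z).$$

The observations in a tuple are independent of one another and of the first fold. The product in step 4 therefore has conditional mean $\prod_j\chi_\delta(g(x_{t_j})-z_j)$. This is a probability density on $[-L-1,L+1]^p$.

On its support, $|z_j-P_A(x_{t_j})|\le(1+C_1)\delta$ for all $j$. By (G1), $\|Q_{\mathbf t,z}-g\|_A\le C_0\delta$. Every such polynomial is admissible, because the errors are positive. Thus the mean of $\nu_{A,\phi}$ is a probability measure of the stated kind, and the mass of the added atom has mean zero.

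(b) Take the smallest first-fold error in each subcell of $A$, and let $U$ be the largest of these minima. For $z\le1$, $P(U>z)\le J^d\exp(-cnz^\alpha)$. Hence $(U\wedge1)/\delta=O_*(1)$.

Suppose that $Q$ is admissible and that, for some $c'\in[0,1+C_1]$, the polynomial $\tilde Q=Q-P_A+c'\delta$ satisfies

$$\|\tilde Q\|_A\le\Lambda\sup_A\tilde Q. \tag{A.3}$$

By (G3), $\tilde Q\ge\|\tilde Q\|_A/(2\Lambda)$ throughout some subcell. At the first-fold point with the smallest error in that subcell, admissibility gives $\tilde Q\le U+C\delta$. Hence $\|Q-g\|_A\le C(U+\delta)$.

We check (A.3) for both parts of $\nu^*_{A,\phi}$.

- In step 3, $P_A-C_1\delta$ is feasible. Every feasible polynomial with at least its objective value satisfies (A.3) with $c'=C_1$, by (G2). This also shows that the maximum is attained. Truncation does not increase the distance to $g$.
- In step 4, $W_\phi$ vanishes on $[\delta,\infty)$ for every $\phi$. A nonzero product therefore forces $z_j\ge y_{t_j}-\delta\ge P_A(x_{t_j})-(1+C_1)\delta$. With $c'=1+C_1$, the polynomial $\tilde Q$ is nonnegative at all nodes, and (G1) gives (A.3).

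Both $\hat g_A$ and the interpolants are also bounded by a constant. So, for every $\phi$, the measure $\nu^*_{A,\phi}$ is carried by $\{\|Q-g\|_A\le a\}$, where $a=C(U\wedge1+\delta)$.

The integral in step 4 may thus be restricted to $|z_j-g(x_{t_j})|\le a$. On this range, Lemma 1 gives

$$|W_\phi(y_{t_j}-z_j)|_*\le C\delta^{-3}a^{2-\alpha}\,1(u_{t_j}\le2a).$$

The inequality in (b) therefore holds with

$$V=C+C\prod_{j=1}^p\Big[(a/\delta)^3\,\frac{\#\{t\text{ in the second fold}:x_t\in A_j,\ u_t\le2a\}}{na^\alpha}\Big].$$

Given the first fold, each fraction is $O_*(1)$ by (S), since $na^\alpha\ge c$. Hölder's inequality gives $V=O_*(1)$. $\blacksquare$

**PROOF OF LEMMA 3.** By (3.2), for $|\xi|\le C_0\delta$,

$$E_\phi[\psi_\phi(u+\xi)\,|\,x]=M_\phi(\xi)\big(1-\zeta(\xi/\delta)\big)=0 .$$

Take the expectation of $\hat\ell_t(\phi)$ first over the second fold, using Lemma 2(a), and then over $u_t$. The result is zero, which proves the first claim.

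For the bounds, let $h\asymp h_T(\phi_0)$. We first show that, for $\delta\le a\le C$ and $|\xi|\le a$,

$$|\psi_\phi(u+\xi)-\ell_\phi(u)|_*\le C(a/\delta)^2\big\{e_\delta(u)+\beta\,1(u\le Ca)\big\}. \tag{A.4}$$

Put $\varrho=\sqrt{(u+\xi)^2+\delta^2}$, so that $\varrho\ge\delta$ and $|\varrho-u|\le2a$. If $\varrho\ge u$, concavity gives $\ln(\varrho/u)\le(2a/\delta)\ln(1+\delta/u)$. If $\varrho<u$, then $u+\delta\le4a\varrho/\delta$, and

$$\ln\frac u\varrho\le\frac{2a}\varrho\le8\Big(\frac a\delta\Big)^2\frac\delta{u+\delta}\le8\Big(\frac a\delta\Big)^2\ln\Big(1+\frac\delta u\Big).$$

Assumption 2 gives $|\partial_u^j\nabla^i\ell_\phi|\le Cu^{-j}(1+u)^{K+1}$ for $j=1,2$ and $i\le2$. Therefore

$$\big|\nabla^i\{\ell^\delta_\phi(u+\xi)-\ell_\phi(u)\}\big|\le C(a/\delta)^2e_\delta(u). \tag{A.5}$$

When $|\xi|\le2C_0\delta$, we have $\varrho\asymp u+\delta$, $|\partial_\xi\varrho|\le1$ and $|\partial_\xi^2\varrho|\le1/\varrho$. So, on this range,

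$$\big|\partial_\xi^j\nabla^i\{\ell^\delta_\phi(u+\xi)-\ell_\phi(u)\}\big|\le C\delta^{-j}e_\delta(u),\qquad i,j\le2.$$

Since the score has conditional mean zero, $M_\phi(\xi)=\int\{\ell_\phi^\delta(u+\xi)-\ell_\phi(u)\}f_\phi(u)\,du$. Also $|\nabla^if_\phi|\le C(1+|\ln u|)^i(1+u)^{2K}f_\phi$ for $i\le2$. By (A.2),

$$|\partial_\xi^jM_\phi(\xi)|_*\le C\mu\delta^{-j},\qquad |\xi|\le 2C_0\delta,\quad j\le 2.$$

The function $G=M_\phi\,\zeta(\cdot/\delta)$ thus has $|G''|_*\le C\mu\delta^{-2}$ and vanishes on $[2C_0\delta,\infty)$. For $|\xi|\le a$, Lemma 1 gives

$$|\mathcal R_\phi G(u+\xi)|_*\le C\mu\delta^{-2}a^{2-\alpha}\,1(u\le Ca)\le C(a/\delta)^2\beta\,1(u\le Ca).$$

Together with (A.5), this proves (A.4).

Now let $D_A(\phi)=\sum_t\{\hat\ell_t(\phi)-\ell_\phi(u_t)\}$, summed over the third-fold observations in $A$. Since $\nu^*_{A,\phi}$ has mass one, Lemma 2(b) and (A.4) give

$$|D_A|_*\le CV(a/\delta)^2\sum_t\big\{e_\delta(u_t)+\beta\,1(u_t\le Ca)\big\}.$$

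Given the first fold, the last sum is $O_*(\beta(a/\delta)^\alpha)$, by (A.2) and (S). Hence $|D_A|_*=O_*(\beta)$.

On $\mathcal N_T$, only boundedly many bandwidths have nonzero weight. All are of order $h_T(\phi_0)$, and their weights have bounded $|\cdot|_*$. It therefore suffices to consider $T^{-1}\sum_AD_A$ for one bandwidth and one rotation.

The triangle inequality bounds its $|\cdot|_*$ by $O_*(N\beta/T)=O_*(\mu)$. The $D_A$ are independent, since each uses only observations in $A$, and $ED_A(\phi_0)=0$. The Marcinkiewicz–Zygmund inequality and $\beta\sqrt N/T\asymp\rho$ give the other two bounds. $\blacksquare$

**Lemma 4** THE INFEASIBLE AND PILOT ESTIMATORS. *Under Assumptions 1–3, with true value $\phi_0$ and $I=I(\phi_0)$, there is $Z=O_*(1)$ such that*

$$|\tilde\phi-\phi_0|\le CZT^{-1/2},\qquad|\nabla S_T(\phi)+I|\le ZT^{-1/2}+C|\phi-\phi_0|\quad(\phi\in\Phi),$$

$$|S_T(\phi_0)-I(\tilde\phi-\phi_0)|\le CZ^2/T. \tag{A.6}$$

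*The matrix $I$ in (A.6) may be replaced by $I(\tilde\phi)$. Moreover, $P(|\bar\phi-\phi_0|>1/\ln T)=O(T^{-q})$ for every $q$.*

**Proof.** Let

$$Z=\sqrt T\sup_\Phi\big(|S_T-ES_T|+|\nabla S_T-E\nabla S_T|\big).$$

The first three derivatives of $\ln f_\phi$ in $\phi$ have an envelope with all moments. Sobolev's embedding on $\Phi$ and the Marcinkiewicz–Zygmund inequality give $Z=O_*(1)$.

By Assumption 3, Taylor's theorem and compactness, $E\{L_T(\phi_0)-L_T(\phi)\}\ge c|\phi-\phi_0|^2$. Hence

$$L_T(\phi_0)-L_T(\phi)\ge c|\phi-\phi_0|^2-ZT^{-1/2}|\phi-\phi_0|. \tag{A.7}$$

This gives the first bound. The second follows from $E\nabla S_T(\phi_0)=-I$.

If $\tilde\phi$ is interior, then $S_T(\tilde\phi)=0$, and the first two bounds imply (A.6). Otherwise $Z\ge c\sqrt T$, and (A.6) holds because its left side is at most $CZT^{-1/2}$. The replacement by $I(\tilde\phi)$ is valid because $I(\cdot)$ is Lipschitz.

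For the pilot, a given observation falls in a given cube of step 6 and has $u_t\le T^{-1/8}$ with probability at least $cT^{-3/4}$. So, with probability $1-O(T^{-q})$, every cube contains such an observation. On this event,

$$\|\bar g-g\|_\infty\le T^{-1/8}+CT^{-(r\wedge1)/(2d)}\le b_T .$$

The shifted residuals then lie in $[u_t,u_t+2b_T]$. The pilot's average log likelihood thus differs from $L_T$, uniformly in $\phi$, by at most $CT^{-1}\sum_te_{2b_T}(u_t)$. This is $O_*(T^{-c})$, by (A.2) and (S). Now (A.7) and Markov's inequality give the last claim. $\blacksquare$

**Lemma 5** ANTI-CONCENTRATION. *Under Assumptions 1–4, there are priors $\Pi_T$ on $\mathcal G$ such that, for each fixed $\eta>0$,*

$$\sup_{\phi\in\mathcal N_T}\ \sup_{\check\phi}\int P_{\phi,g}\big(|\check\phi-\tilde\phi|\le\eta\rho\big)\,\Pi_T(dg)\le C\eta+o(1).$$

**Proof.** All bounds below are uniform in $\phi\in\mathcal N_T$.

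*1. A shift moves the score.* We claim that there are a unit vector $\tau$ and a cube $\mathcal C_0\subset\mathcal C$ such that

$$E_\phi\big[\tau'\{\ell_\phi(u+b)-\ell_\phi(u)\}\,\big|\,x\big]\ge c\,\mu_{\alpha(\phi)}(b),\qquad x\in\mathcal C_0,\quad0<b\le\delta. \tag{A.8}$$

Suppose first that $\alpha(\phi_0)>1$. By dominated convergence, $E_\phi[\partial_u\ell_\phi(u+b)|x]$ is jointly continuous in $(\phi,x,b)$ for $\phi$ near $\phi_0$ and $b\ge0$. Also $\mu_{\alpha(\phi)}(b)\le Cb$. So Assumption 4 gives (A.8).

Suppose next that $\alpha(\phi_0)\le1$, and take $\tau$ in the direction of $\nabla\alpha(\phi_0)$. Recall that $\ell_\phi=\nabla\alpha\,\ln u+\nabla\lambda$. The first term contributes at least $cE\ln(1+b/u)$, and $E\ln(1+b/u)\ge c\mu_{\alpha(\phi)}(b)$. For the second term,

$$|\nabla\lambda(u+b)-\nabla\lambda(u)|\le C(u+b)^\kappa(1+u)^K\ln(1+b/u).$$

Splitting at a small fixed $u_0$ bounds its mean by $Cu_0^\kappa E\ln(1+b/u)+C(u_0)b$. The first part is absorbed by choosing $u_0$ small. The second is negligible, since $\mu_{\alpha(\phi)}(b)/b\ge c\int_\delta^2v^{\alpha(\phi_0)-2}dv\to\infty$. This proves (A.8).

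*2. The prior.* Take $h=1/\lceil1/h_T(\phi_0)\rceil$. Let $\Upsilon:\mathbb R^d\to[0,1]$ be smooth, supported inside the open unit cube, and equal to one on $[1/3,2/3]^d$. For each of the at least $cN$ cells $A\subset\mathcal C_0$, with lower corner $x_A$, put

$$b_A(x)=c_0\,\delta\,\Upsilon\big((x-x_A)/h\big).$$

Let $\Pi_T$ be the law of $g=\sum_A\theta_Ab_A$, with independent fair $\theta_A\in\{0,1\}$. For small $c_0\le1$, all these functions lie in $\mathcal G$.

Condition on a design with at most $Cn$ points in each cell and at least $cn$ in its central cube. Such designs have probability $1-o(1)$.

*3. Many cells are ambiguous.* For $x_t\in A$, write $b_t=b_A(x_t)$. When $y_t>b_t$ for all $x_t\in A$, define

$$\Gamma_A=\sum_{x_t\in A}\tau'\{\ell_\phi(y_t)-\ell_\phi(y_t-b_t)\},\qquad\mathcal L_A=\prod_{x_t\in A}\frac{f_\phi(y_t)}{f_\phi(y_t-b_t)} .$$

Work under $\theta_A=1$, so that $y_t=u_t+b_t$. By (A.8), $E\Gamma_A\ge2c_1\beta$ for some $c_1>0$. By (A.2) and (S), $E\Gamma_A^2\le C\beta^2$. The Cauchy–Schwarz inequality gives $P(\Gamma_A\ge c_1\beta)\ge c$.

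To bound $\mathcal L_A$, put $X=\ln\{f_\phi(u+b)/f_\phi(u)\}$ for $0<b\le\delta$. Then $|X|\le Ce_b(u)$ and $Ee^X=1-P(u\le b)$. Therefore

$$-EX=E(e^X-1-X)+P(u\le b)\le\tfrac12\int X^2\{f_\phi(u)+f_\phi(u+b)\}\,du+Cb^{\alpha(\phi)}\le Cb^{\alpha(\phi)} .$$

The last step uses the substitution $u=bz$. The resulting integral, $\int_0^\infty\ln^2(1+1/z)\{z^{\alpha-1}+(1+z)^{\alpha-1}\}dz$, is bounded uniformly over $\alpha\in\alpha(\Phi)\subset(0,2)$.

Summing over the cell gives $E\ln\mathcal L_A\ge-C$. Since also $E\mathcal L_A\le1$, we obtain $E|\ln\mathcal L_A|\le C$.

Call $A$ *ambiguous* if $y_t>b_t$ throughout $A$, $\Gamma_A\ge c_1\beta$, and $|\ln\mathcal L_A|\le C_2$. For a large fixed $C_2$, the bounds above and $P(\theta_A=1)=1/2$ show that each cell is ambiguous with probability at least $c$. These events are independent. So, with probability $1-o(1)$, at least $cN$ cells are ambiguous.

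*4. The posterior of the score is spread out.* Given the data, the $\theta_A$ are independent. Thus $T\tau'S_T(\phi)$ is a constant plus a sum of independent cell contributions. In an ambiguous cell, the contribution takes two values at distance $\Gamma_A\ge c_1\beta$. The posterior odds are $\mathcal L_A$, so each value has probability at least $(1+e^{C_2})^{-1}$.

We use the Kolmogorov–Rogozin inequality (Rogozin 1961). Put $\mathcal Q(X,l)=\sup_zP(z\le X\le z+l)$. For independent $X_i$ and $0<l\le l'$,

$$\mathcal Q\Big(\sum_iX_i,\,l'\Big)\le C\,\frac{l'}l\Big\{\sum_i\big(1-\mathcal Q(X_i,l)\big)\Big\}^{-1/2},$$

with an absolute constant $C$.

Take $l=c_1\beta/2$ and $l'=C\eta T\rho\asymp\eta\beta\sqrt N$. When at least $cN$ cells are ambiguous, $\tau'S_T(\phi)$ lies in any given interval of length $C\eta\rho$ with posterior probability at most a constant times $\eta$.

Finally, by (A.6) and $T\rho\to\infty$, the event $|\check\phi-\tilde\phi|\le\eta\rho$ implies

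$$\big|\tau'S_T(\phi)-\tau'I(\phi)(\check\phi-\phi)\big|\le C\eta\rho,$$

except on a set of probability $o(1)$. For fixed $\phi$, the center of this interval is a function of the data. The lemma follows. $\blacksquare$

**PROOF OF THEOREM 1.** Apply Lemma 5 at $\phi=\phi_0$, and bound the supremum over $g$ from below by the average under $\Pi_T$. $\blacksquare$

**PROOF OF THEOREM 2.** Let $\phi_0$ be the true value. Let $\Omega_T$ be the part of $\mathcal D_T$ on which

$$\max\big\{|\bar\phi-\phi_0|,\ |\tilde\phi-\phi_0|,\ 2|I^{-1}\Psi_T(\phi_0)|\big\}\le\frac1{\ln T},\qquad\sup_{\mathcal N_T}\|\mathrm{Id}+I^{-1}\nabla\Psi_T\|\le\frac12 .$$

Lemmas 3 and 4, (A.1) and Markov's inequality give $P(\Omega_T^c)=O(T^{-q})$ for every $q$.

On $\Omega_T$, the map $\phi\mapsto\phi+I^{-1}\Psi_T(\phi)$ is $\tfrac12$-Lipschitz on $\mathcal N_T$. It sends the ball of radius $1/\ln T$ about $\phi_0$ into itself. So $\Psi_T$ has a zero in that ball, and no other zero in $\mathcal N_T$. The search region of step 6 contains this ball and is contained in $\mathcal N_T$. Hence the zero is $\hat\phi$.

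Since $S_T(\tilde\phi)=0$, the Lipschitz bound gives

$$|\hat\phi-\tilde\phi|\le2|I^{-1}D_T(\tilde\phi)|\le C|D_T(\phi_0)|+C(\ln T)\,|D_T|_*\,|\tilde\phi-\phi_0| .$$

The right side is $O_*(\rho+\mu T^{-1/2}\ln T)=O_*(\rho)$, by (A.1). The complement of $\Omega_T$ is negligible because $\Phi$ is bounded. $\blacksquare$

**PROOF OF THEOREM 3.** *Part (1).* Let $\phi_0$ be the true value. Put $\varepsilon=\tilde\phi-\phi_0$, $\Delta=\hat\phi-\tilde\phi$ and $S=S_T(\phi_0)$. The excess risk equals $E|\Delta|^2+2E\varepsilon'\Delta$. By Theorem 2, it suffices to show that $E\varepsilon'\Delta=o(\rho^2)$.

Write $\mathbf x$ for the design. Set $D_T=0$ off $\mathcal D_T$, and let $H=E[\nabla D_T(\phi_0)\,|\,\mathbf x]$. Then $|H|\le C\mu\ln T$.

On $\Omega_T$ we have $0=S_T(\hat\phi)-S_T(\tilde\phi)+D_T(\hat\phi)$. Also $\varepsilon=I^{-1}S+O_*(1/T)$ and $\Delta=O_*(\rho)$. Taylor's theorem and Lemmas 3 and 4 give, on $\Omega_T$,

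$$S_T(\hat\phi)-S_T(\tilde\phi)=-I\Delta+O_*(\rho T^{-1/2}),$$

$$D_T(\hat\phi)=D_T(\phi_0)+HI^{-1}S+O_*\big(\rho T^{-1/2}\ln T+\mu\rho\ln T+\mu T^{-1}\ln^2T\big).$$

By (A.1), each remainder is $O_*(T^{1/2-c}\rho^2)$. Solve for $\Delta$ and multiply by $\varepsilon=O_*(T^{-1/2})$. Using $\rho/T=o(\rho^2)$, and Hölder's inequality on $\Omega_T^c$, we obtain

$$E\varepsilon'\Delta=E\big[S'I^{-2}\{D_T(\phi_0)+HI^{-1}S\}\big]+o(\rho^2). \tag{A.9}$$

By Lemma 3, $E_{\phi,g}[D_T(\phi)\,|\,\mathbf x]=0$ for all $\phi$. Assumption 2 permits differentiation under the integral at fixed $T$, which gives

$$E[D_T(\phi_0)S'\,|\,\mathbf x]=-H/T .$$

Also $E[SS'\,|\,\mathbf x]=I_{\mathbf x}/T$, where $I_{\mathbf x}=I+O_*(T^{-1/2})$ is the average conditional information. The expectation on the right of (A.9) therefore equals

$$T^{-1}E\operatorname{tr}\big\{I^{-2}H(I^{-1}I_{\mathbf x}-\mathrm{Id})\big\}=O(\mu T^{-3/2}\ln T)=o(\rho^2).$$

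*Part (2).* The upper bound follows from part (1), applied to a compact neighborhood of $\phi_0$.

For the lower bound, let $\pi_T$ be a density on $\mathcal N_T$ obtained by rescaling the square of a fixed smooth function supported inside the unit ball. Its Fisher information is $O(\ln^2T)$. Draw $\phi\sim\pi_T$ and, independently, $g\sim\Pi_T$. Expectations now refer to this joint law.

Let $\mathcal F$ be generated by $(x_t,u_t)_{t\le T}$ and $g$, and put $\phi^B=E[\phi\,|\,\mathcal F]$. Both $\tilde\phi$ and any estimator $\check\phi$ are $\mathcal F$-measurable. By Pythagoras' theorem, the average excess risk of $\check\phi$ is

$$E|\check\phi-\phi^B|^2-E|\tilde\phi-\phi^B|^2\ \ge\ \tfrac12E|\check\phi-\tilde\phi|^2-2E|\tilde\phi-\phi^B|^2. \tag{A.10}$$

Lemma 5, with a small fixed $\eta$, gives $E|\check\phi-\tilde\phi|^2\ge c\rho^2$.

The density of $\phi$ given $\mathcal F$ is proportional to $\pi_Te^{TL_T}$. Integration by parts gives

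$$E[S_T(\phi)\,|\,\mathcal F]=-T^{-1}E[\nabla\ln\pi_T(\phi)\,|\,\mathcal F].$$

Take conditional expectations in (A.6), with true value $\phi$ and matrix $I(\tilde\phi)$. That matrix is $\mathcal F$-measurable and has a uniformly bounded inverse. Hence

$$|\tilde\phi-\phi^B|\le CT^{-1}E\big[\,|\nabla\ln\pi_T(\phi)|+Z^2\ \big|\ \mathcal F\big].$$

Jensen's inequality gives $E|\tilde\phi-\phi^B|^2\le CT^{-2}\ln^2T=o(\rho^2)$. So (A.10) is at least $c\rho^2$, and the same is true of the supremum of the excess risk. $\blacksquare$
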